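\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{{\bf 1}}
\newcommand{\ii}{{\bf i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{sp}

\title{The cost of defect correction for quadratic matrix equations, with applications to random walks in the quarter plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much work a very accurate initial approximation can save in solving $A_1X^2+A_0X+A_{-1}=0$, when the available operations are linear combinations, products and inversions of matrices. On the class of stochastic equations with contraction parameters $\sigma,\tau$, we show that $k$ products or inversions cannot guarantee a local error reduction factor below $(\sigma\tau)^{2^k}$. This is the factor guaranteed by $k$ steps of the defect-correction doubling algorithm (SDA) of Bini and Meini. In the quarter plane one can do much better than SDA. We consider nearest-neighbour walks whose inner level drift has small modulus $\delta>0$, whose inner phase drift and boundary level drift are uniformly negative, and which satisfy a nondegeneracy condition. The least number of operations that reduces small errors with zero row sums by a factor $\varepsilon\le\delta^2$ is $\log_2\log(1/\delta)+\log_2\log(1/\varepsilon)+O(1)$. In the number of steps needed by SDA, the first term becomes at least $\log_2(1/\delta)$. For these walks, a scaled sign iteration on $2\times2$ block matrices computes the minimal solution within $\varepsilon$ in the smaller number of steps, with no initial approximation.
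\end{abstract}

\section{Introduction}
Consider the equation
\begin{equation}\label{eq:qme}
A_1X^2+A_0X+A_{-1}=0,
\end{equation}
whose coefficients are square matrices of finite or infinite size. We call it stochastic if $A_{\pm1}=-B_{\pm1}$ and $A_0=I-B_0$, where $B_i\ge0$ and $(B_{-1}+B_0+B_1)\one=\one$, with $\one$ the vector of ones. It then describes a quasi-birth-and-death (QBD) process, and one looks for its minimal nonnegative solution $G$ \cite{lr}. For a random walk in the quarter plane the coefficients are infinite and quasi-Toeplitz. The equation is then solved by means of the arithmetic of the Banach algebras $\mathcal{QT}\subset\mathcal{EQT}$ of \cite{bmmr}.

The known methods trade one property against another. Fixed point iterations are cheap and accept an initial approximation, but converge linearly. Newton's method converges quadratically, at the price of a Sylvester equation per step \cite{bmm}. The Structure-preserving Doubling Algorithm (SDA) is cheap and quadratically convergent, but has a prescribed starting point \cite{bim}. Bini and Meini \cite{bm} removed the last limitation by applying SDA to the equation for the defect $H=G-\widetilde G$ of an approximation $\widetilde G$.

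However, in their error bound $\|H\|$ appears only as a factor, and the rate is dictated by the spectra. Newton's method, instead, squares the error. It is natural to ask whether some other arrangement of products and inversions makes better use of a good approximation. We are not aware of any earlier study of this question.

We answer it by counting the operations needed to reduce a small error by a given factor. Any work that does not involve $A_{-1}$ is free in our lower bounds. The results are the following.
\begin{enumerate}
\item For a given equation with separated spectra, the reduction factor is bounded from below in terms of a Zolotarev number (Theorem~\ref{th:zol}). If both spectra are infinite, no iteration that is made of finitely many operations and leaves exact solutions fixed can square the error.
\item In the worst case over stochastic equations with given contraction parameters, $k$ operations cannot beat $k$ steps of the algorithm of \cite{bm} (Theorem~\ref{th:worst}).
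\item For the quarter-plane walks satisfying \eqref{eq:ass} below, with inner level drift of small modulus $\delta>0$, we determine the optimal number of operations up to an additive constant, for errors with zero row sums and reduction factors $\varepsilon\le\delta^2$ (Theorem~\ref{th:walk}). The drift contributes $\log_2\log(1/\delta)$ to this number, and at least $\log_2(1/\delta)$ to the number of SDA steps.
\item For the same walks, $G$ can be computed within $\varepsilon$ from scratch in the smaller number of steps, each step being the inversion of a $2\times2$ block matrix (Theorem~\ref{th:cold}).
\end{enumerate}

Several tools come from earlier work. Degree bounds for scalar iterations go back to Kung \cite{kung}. They do not apply to our question, since for scalars a Newton step takes a few operations; we replace the degree by the Kronecker rank of a derivative. Approximate inverses of low Kronecker rank for Sylvester operators are constructed in \cite{gras}, \cite{voet}. Zolotarev numbers give upper bounds on singular values in \cite{bt}. The closest lower bound is that of Moussa \cite{moussa}, who proves that they are the exact relative errors of low-rank approximation of the Cauchy kernel on separated real sets. We need complex sets, and use the maximal volume principle of \cite{gt}.

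Our algorithms combine the sign iteration of Roberts \cite{roberts}, applied to finite Markov chains in \cite{as}, with the shift of \cite{hmr}. That scaling gives a doubly logarithmic step count is known for the polar decomposition \cite{bx}; see \cite{gawlik} for related iterations with complex spectra. The new ingredient here is Lemma~\ref{lem:res}. It shows that the two spectra of our walks approach the point $1$ inside two opposite sectors, with polynomial resolvent bounds in the infinity norm.

Section~\ref{sec:prel} recalls the defect equation and defines the cost of a refinement. Section~\ref{sec:low} contains the general lower bound, and Section~\ref{sec:stoc} the worst-case result. Section~\ref{sec:qt} deals with random walks, and Section~\ref{sec:con} discusses the scope of the results.

\section{Preliminaries on defect correction}\label{sec:prel}
Let $\mathcal B$ be the algebra of complex $n\times n$ matrices, $n\le\infty$, having finite infinity norm $\|\cdot\|$, and let $\mathcal B_0=\{H\in\mathcal B:H\one=0\}$. Indices start from $0$, the $e_i$ are the unit vectors, and $J=\one e_0^T$. We write $\spec(A)$ and $\rho(A)$ for the spectrum and the spectral radius. The action of $A$ on columns in $\ell^\infty$ is the adjoint of its action on rows in $\ell^1$. Hence each point of the boundary $\partial\spec(A)$ is an approximate eigenvalue for both actions.

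\subsection{The defect equation and SDA}
Given $\widetilde G$, assume that $U=A_0+A_1\widetilde G$ is invertible and set
\[
W=-U^{-1}A_1,\qquad R=A_1\widetilde G^2+A_0\widetilde G+A_{-1},\qquad \mathcal L(H)=H-WH\widetilde G .
\]
Then $\widetilde G+H$ solves \eqref{eq:qme} if and only if
\[
R=R_H:=-U\bigl(\mathcal L(H)-WH^2\bigr).
\]
The algorithm of \cite{bm}, called SDA from now on, approximates $H$ by $P_k$, where $P_0=-U^{-1}R$, $E_0=\widetilde G+P_0$, $F_0=Q_0=W$ and\footnote{We have corrected misprints in \cite{bm} in the sign of $Q_0$ and in the update of $Q_k$.}
\begin{equation}\label{eq:sda}
\begin{array}{ll}
E_{k+1}=E_k(I-Q_kP_k)^{-1}E_k,& P_{k+1}=P_k+F_k(I-P_kQ_k)^{-1}P_kE_k,\\
F_{k+1}=F_k(I-P_kQ_k)^{-1}F_k,& Q_{k+1}=Q_k+E_k(I-Q_kP_k)^{-1}Q_kF_k.
\end{array}
\end{equation}

We let the defect range over a space $\mathcal H$, in one of two settings. In the first, $\mathcal H=\mathcal B$ and we put $S=\widetilde G$. In the second, $\widetilde G\one=\one$, $\mathcal H=\mathcal B_0$ and $S=\widetilde G-J$; this corresponds to the stochastic approximations used in \cite{bm}. In both settings $H\widetilde G=HS\in\mathcal H$ for $H\in\mathcal H$.

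\subsection{Refinement schemes}\label{sec:schemes}
Fix $A_1,A_0,\widetilde G$ and regard $R$, or equivalently $A_{-1}$, as the input. A \emph{constant} is any matrix of $\mathcal B$ that does not depend on $R$. It may depend on $A_1,A_0,\widetilde G$ in an arbitrary way.

A \emph{scheme of cost $k$} computes $\Phi_0=R,\Phi_1,\ldots,\Phi_k$, where each $\Phi_j$, $j\ge1$, has one of the forms
\[
LL',\qquad L^{-1}L',\qquad L'L^{-1},
\]
with $L,L'$ linear combinations of $\Phi_0,\ldots,\Phi_{j-1}$ and constants. The output $\Phi(R)$ is a linear combination of $\Phi_0,\ldots,\Phi_k$ and constants. We require the inverses to exist for $R=0$, so that $\Phi$ is analytic there. The \emph{width} of the scheme is the least $N$ such that its derivative at $0$ can be written as $Z\mapsto\sum_{l=1}^NL_lZL_l'$.

\begin{lemma}\label{lem:width}
A scheme of cost $k$ has width at most $2^k$.
\end{lemma}
\begin{proof}
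Suppose that the derivatives of $\Phi_0,\ldots,\Phi_{j-1}$ are finite sums of terms whose left factors lie in a linear space $\mathcal V$. For $j=1$ we may take the span of $I$. We have
\begin{gather*}
d(LL')=dL\,L'+L\,dL',\qquad d(L^{-1}L')=L^{-1}(dL'-dL\,L^{-1}L'),\\
d(L'L^{-1})=(dL'-L'L^{-1}dL)L^{-1}.
\end{gather*}
Thus $\mathcal V+X\mathcal V$ serves for $\Phi_0,\ldots,\Phi_j$, where $X$ is the value at $R=0$ of $L$, $L^{-1}$ or $L'L^{-1}$. The dimension at most doubles at each operation. Finally, expand the left factors in a basis and collect terms.
\end{proof}

The error of the scheme is $\mathrm{err}(H)=H-\Phi(R_H)$. Its derivative at $0$ is $I-\mathcal K\mathcal L$, where $\mathcal K(Z)=-\Phi'(0)(UZ)$. If the width is at most $N$, then $\mathcal K$ is also a sum of $N$ terms $L_lZL_l'$. We define the \emph{reduction factor}
\[
q(\Phi)=\sup\{\|H-\mathcal K\mathcal L(H)\|:\ H\in\mathcal H,\ \|H\|\le1\}.
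\]
Three observations explain what a lower bound on $q(\Phi)$ means.

First, it applies to approximations of any accuracy $\eta$. If the scheme is defined for all $H\in\mathcal H$ with $\|H\|<\eta$, then Cauchy's estimate gives $\sup_{\|H\|<\eta}\|\mathrm{err}(H)\|\ge q(\Phi)\eta$.

Second, it applies when the equation is fixed and the approximation varies. Suppose that an algorithm computes $F(X,A_{-1})$ from $X$, $A_{-1}$ and constants in $k$ operations. Suppose also that, for data near $(G,A_{-1})$, it is defined and leaves exact solutions fixed. Then $\Phi(R)=F(G,A_{-1}+R)-G$ is a scheme of cost $k$ for $\widetilde G=G$. Differentiating $F(G+H,A_{-1}+R_H)=G+H$ shows that $q(\Phi)$ is the norm on $\mathcal H$ of $\partial F/\partial X$ at $(G,A_{-1})$. So the choice $\widetilde G=G$ describes the limit of a perfect initial approximation.

Third, $q(\Phi)$ does not change if $H$ is required to have finitely many nonzero entries, so the bounds also hold within $\mathcal{QT}$. To see this, truncate $H$, add the discarded part of each retained row to its first entry, and apply dominated convergence and Fatou's lemma.

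For SDA at $R=0$ we have $P_k=0$, $E_k=\widetilde G^{2^k}$ and $F_k=W^{2^k}$. Differentiating \eqref{eq:sda} gives $dP_{k+1}=dP_k+W^{2^k}dP_k\,\widetilde G^{2^k}$, which is Smith's iteration \cite{smith}. Hence $k$ steps form a scheme of cost at most $10k+1$ and width at most $2^k$, with
\begin{equation}\label{eq:sdalin}
\mathcal K(Z)=\sum_{j=0}^{2^k-1}W^jZ\widetilde G^j,\qquad H-\mathcal K\mathcal L(H)=W^{2^k}HS^{2^k},\quad H\in\mathcal H .
\end{equation}

\section{A lower bound for a given equation}\label{sec:low}
For disjoint compact sets $\mathcal E,\mathcal E'\subset\mathbb C$, the Zolotarev number $\mathcal Z_N(\mathcal E,\mathcal E')$ is the infimum of $\sup_{\mathcal E}|f|/\inf_{\mathcal E'}|f|$ over the nonzero rational functions $f$ of degree at most $N$. We write $1/\mathcal F=\{1/w:w\in\mathcal F,\ w\neq0\}$. The next result needs no normality or diagonalizability.

\begin{theorem}\label{th:zol}
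Assume that $s=\rho(S)\rho(W)<1$. Let $\mathcal E\subset\partial\spec(S)$ and $\mathcal F\subset\partial\spec(W)$ be compact sets that do not contain $0$ and have more than $N$ points each. Then every scheme of width at most $N$ satisfies $q(\Phi)>0$ and
\[
q(\Phi)\ge\frac{1-s}{2(N+1)^2}\,\mathcal Z_N(\mathcal E,1/\mathcal F).
\]
\end{theorem}
\begin{proof}
Choose $w_0,\ldots,w_N\in\mathcal F$ and $z_0,\ldots,z_N\in\mathcal E$ that maximize $|\det\mathsf C|$, where $\mathsf C_{ij}=1/(1-w_iz_j)$. The maximum is positive by the formula for Cauchy determinants. Number the points so that the largest modulus $m$ of an entry of $\mathsf C^{-1}$ occurs in position $(0,0)$. Then $m=|\det\mathsf C'/\det\mathsf C|$, where $\mathsf C'$ is $\mathsf C$ without its row and column $0$.

Set $f(\lambda)=\prod_{l=1}^N(\lambda-z_l)/(1-w_l\lambda)$. If $(w_0,z_0)$ is replaced by $(w,z)\in\mathcal F\times\mathcal E$, the same formula shows that the determinant becomes
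\[
\frac{\det\mathsf C'}{1-wz}\cdot\frac{f(z)}{f(1/w)} .
\]
By maximality, $|f(z)/f(1/w)|\le|1-wz|/m$. Therefore $\mathcal Z_N(\mathcal E,1/\mathcal F)\le2/m$.

Given $\eta>0$, take unit vectors $x_i\in\ell^\infty$ and $y_j\in\ell^1$ such that $Wx_i-w_ix_i$ and $y_j^TS-z_jy_j^T$ have norm $O(\eta)$. If $\mathcal H=\mathcal B_0$, then $S\one=0$ and $z_j\ne0$ imply $y_j^T\one=O(\eta)$, so we may also arrange that $y_j^T\one=0$. Take $g_i\in\ell^1$ and $u_j\in\ell^\infty$, of norm at most $1+\eta$, with $g_i^Tx_i=y_j^Tu_j=1$.

The matrix $H=x_iy_j^T$ belongs to $\mathcal H$, has norm $1$, and satisfies $\mathcal L(H)=(1-w_iz_j)H+O(\eta)$. Multiplying $H-\mathcal K\mathcal L(H)$ by $g_i^T$ and $u_j$ gives
\[
|1-(1-w_iz_j)\mathsf K_{ij}|\le q(\Phi)+O(\eta),\qquad \mathsf K_{ij}=\sum_{l=1}^N(g_i^TL_lx_i)(y_j^TL_l'u_j).
\]
The matrix $\mathsf K$ has size $N+1$ and rank at most $N$. Hence
\[
1\le\|\mathsf C^{-1}\|\,\|\mathsf C-\mathsf K\|\le(N+1)^2m\,\frac{q(\Phi)+O(\eta)}{1-s}.
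\]
Both claims follow as $\eta\to0$.
\end{proof}

In particular, let $\widetilde G=G$, $\mathcal H=\mathcal B$ and $\rho(G)\rho(W)<1$, and suppose that both spectra have at least $d$ nonzero points. An iteration $F$ as in Section~\ref{sec:schemes} with $\|F(X,A_{-1})-G\|=o(\|X-G\|)$ has $q(\Phi)=0$. It must therefore use at least $\log_2d$ operations per step. If both spectra are infinite, no such iteration exists.

We will estimate $\mathcal Z_N$ by a classical averaging argument, which goes back to Newman \cite{newman}.

\begin{lemma}\label{lem:newman}
If each circle $|\lambda-1|=t$ with $t_1\le t\le t_2$, where $0<t_1<t_2$, meets both $\mathcal E$ and $\mathcal E'$, then $\mathcal Z_N(\mathcal E,\mathcal E')\ge\exp(-\pi^2N/\log(t_2/t_1))$.
\end{lemma}
\begin{proof}
The oscillation of $\log|f|$ on each of these circles is at least $\log(\inf_{\mathcal E'}|f|/\sup_{\mathcal E}|f|)$. A zero or pole at distance $d$ from $1$ contributes at most $\log\frac{t+d}{|t-d|}$ to it, and there are at most $2N$ of them. Integrate with respect to $dt/t$, using $\int_0^\infty\log\frac{t+d}{|t-d|}\frac{dt}t\le\pi^2/2$.
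\end{proof}

\section{The stochastic case}\label{sec:stoc}
A stochastic initial approximation removes the eigenvalue $1$ of $G$ from the rate of SDA \cite[Section 4]{bm}. We show that in the worst case nothing more can be gained. Let $\mathcal H=\mathcal B_0$ and $0<\sigma,\tau<1$, and consider the data such that
\begin{equation}\label{eq:class}
\widetilde G\one=\one,\qquad \|W\|\le\tau,\qquad \|H\widetilde G\|\le\sigma\|H\|\quad\hbox{for }H\in\mathcal B_0 .
\end{equation}

\begin{theorem}\label{th:worst}
Under \eqref{eq:class}, $k$ steps of SDA have reduction factor at most $(\sigma\tau)^{2^k}$. For each $N\ge1$ there is a stochastic equation of size $2N+3$ such that $\widetilde G=G$ satisfies \eqref{eq:class} and every scheme of width at most $N$ has $q(\Phi)\ge(\sigma\tau)^N$. For $N=2^k$ this includes every scheme of cost $k$.
\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:sdalin}, and the last from Lemma~\ref{lem:width}.

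Put $m=N+1$ and $s=\sigma\tau$. We use an index $0$ and a cycle of indices $1,\ldots,2m$, on which sums are reduced modulo $2m$. Let $\Pi=\sum_{i=1}^{2m}e_ie_{i+1}^T$ and
\[
B_{-1}=\frac{\sigma}{1+s}\Pi+ve_0^T,\qquad B_0=0,\qquad B_1=\frac{\tau}{1+s}\Pi^T,
\]
where $v_0=1$ and $v_i=(1-\sigma)(1-\tau)/(1+s)$ on the cycle. The equation is stochastic. The matrices
\[
G=\sigma(\Pi+e_0e_0^T)+(1-\sigma)J,\qquad W=\tau\Pi^T,\qquad U=I-B_1G
\]
satisfy $UG=B_{-1}$, $UW=B_1$ and \eqref{eq:class}. The phase is eventually absorbed in $0$, where the level decreases. So the minimal nonnegative solution is stochastic, and equals $G$.

Let $Z=e_1(e_{m+2}-e_2)^T$ and
\[
H=\sum_{j\ge0}W^jZG^j=\sum_{i=1}^{2m}d_i\,e_i(e_{m+i+1}-e_{i+1})^T,\qquad d_i=\frac{s^{i-1}}{1-s^{2m}}.
\]
Then $H\in\mathcal B_0$, $\|H\|=2d_1$ and $\mathcal L(H)=Z$. The matrix $\mathcal K(Z)$ has rank at most $N<m$. Therefore it annihilates a nonzero vector $x$ in the $m$-dimensional space defined by $x_0=0$ and $x_{i+m}=-x_i$, $i=1,\ldots,m$. For these $i$ we have $|(Hx)_i|=2d_i|x_{i+1}|$, and one of the $|x_{i+1}|$ equals $\|x\|$. Thus $\|H-\mathcal K(Z)\|\ge2d_m=s^N\|H\|$.
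\end{proof}

The residual $-tUZ$ used in the proof moves probability from the transition $1\to2$ of $B_{-1}$ to the transition $1\to m+2$. For small $t>0$ the perturbed equation is still stochastic, so a scheme cannot avoid the bound by exploiting nonnegativity.

\section{An application to quasi-Toeplitz matrices}\label{sec:qt}
Let $B_i$, $i=-1,0,1$, be the infinite tridiagonal matrices of a random walk in the quarter plane. The first row of $B_i$ starts with $b_{i,0},b_{i,1}$, and the other rows contain $a_{i,-1},a_{i,0},a_{i,1}$. Here the first index is the change of level and the second is the change of phase. Set $a_i=\sum_ja_{i,j}$ and $b_i=\sum_jb_{i,j}$, and define the drifts
\[
\mu=a_1-a_{-1},\qquad \mu_b=b_1-b_{-1},\qquad \nu=\sum_i(a_{i,1}-a_{i,-1}).
\]
Fix $\gamma>0$. Throughout this section we assume that
\begin{equation}\label{eq:ass}
\begin{gathered}
\nu\le-\gamma,\qquad \mu_b\le-\gamma,\\
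\max_j\min(a_{-1,j},a_{0,j})\ge\gamma,\qquad \max_j\min(b_{-1,j},b_{0,j})\ge\gamma,
\end{gathered}
\end{equation}
and that $0<\delta:=|\mu|\le\delta_0$, where $\delta_0=\delta_0(\gamma)$ is small enough. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line.

Both signs of $\mu$ are allowed. The matrix $G$ is stochastic, as shown below. By \cite[Theorem 2.2]{bmm}, it belongs to $\mathcal{QT}$ if $\mu<0$, and does not if $\mu>0$. The latter is the case for which the algorithm of \cite{bm} was designed.

We take $\widetilde G=G$, $\mathcal H=\mathcal B_0$ and $S=G-J$, and we put
\[
\xi=a_{-1}/a_1,\qquad r=\sqrt\xi,\qquad h=|\log r|,
\]
so that $c\delta\le h\le C\delta$. Since $\|B_0+B_1G\|\le1-\gamma$, we have $U^{-1}\ge0$ and $\|U^{-1}\|\le1/\gamma$. Let $B(\lambda)=\lambda^{-1}B_{-1}+B_0+\lambda B_1$. Expanding the product gives the usual factorization
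\begin{equation}\label{eq:fact}
A(\lambda):=\lambda(I-B(\lambda))=U(I-\lambda W)(\lambda I-G).
\end{equation}

\subsection{Location of the spectra}
Extend the walk to all integer levels. Then $G$ is the matrix of first passage probabilities from level $0$ to level $-1$. Let $V$ be the one from level $0$ to level $1$. Let $\Gamma_i$ be the matrix of the expected numbers of visits to the states of level $i$, starting from those of level $0$.

\begin{lemma}\label{lem:prob}
We have $G\one=\one$, $\|JV\|\le1-c$ and $\rho(W)<1/r$. Moreover, $\Gamma_0$ is invertible in $\mathcal B$, $\|\Gamma_0^{-1}\|\le2$, $\Gamma_1=V\Gamma_0$, and $\Gamma_iU=\sum_{j\ge0}G^jW^{j+i}$ entrywise for $i=0,1$.
\end{lemma}
\begin{proof}
Let $\psi$ be the level plus $\gamma/2$ times the phase. Its increments are bounded. Their mean is at most $-\gamma/2$ in phase $0$, and at most $\delta-\gamma^2/2$ elsewhere. Hence, for some $c>0$, the conditional mean of $e^{c\psi}$ is reduced at each step by a fixed factor smaller than $1$. It follows that the level tends to $-\infty$ almost surely, so that $G\one=\one$. Optional stopping gives $\|JV\|=e_0^TV\one\le e^{-c}$.

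The expected number of visits to a level is bounded, uniformly in the level and in the initial state. Indeed, until phase $0$ is reached, the level is a random walk with steps $0,\pm1$ and drift $\mu$, which contributes at most $1/\delta$. The successive visits to phase $0$ cut the rest of the path into independent, identically distributed cycles, of finite mean length since $\nu<0$. The levels at these visits form a transient random walk. The contribution of the cycles is at most the maximum of its Green function times the mean length of a cycle.

The matrix $U^{-1}=\sum_l(B_0+B_1G)^l$ counts the visits to level $0$ before level $-1$ is reached. By decomposing paths at their last visit to level $0$, we find inductively that $W^jU^{-1}$ counts the visits to level $j$ before level $-1$. These matrices are uniformly bounded, so $\rho(W)\le1$. This gives $\rho(W)<1/r$ if $\mu>0$. If $\mu<0$, then $b_1/b_{-1}\le1-\gamma\le1/\xi$, so that $B_1\one\le\xi^{-1}B_{-1}\one$. As in \cite[Lemma 2.1]{bmm}, multiplying by $U^{-1}$ gives $\|W\|\le1/\xi<1/r$.

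The bounded matrix $\Gamma_0$ is the entrywise sum of the powers of the substochastic matrix $B_0+B_1G+B_{-1}V$. So it is the inverse of $I-B_0-B_1G-B_{-1}V$. The strong Markov property gives $\Gamma_1=V\Gamma_0$. Finally, splitting a path at the first visit to its lowest level $-j$ gives $\Gamma_i=\sum_jG^jW^{j+i}U^{-1}$.
\end{proof}

Consider the following neighbourhood of the circle $|\lambda|=r$, which is narrow only near $\lambda=r$:
\[
\Omega=\{re^{t+\ii\phi}:\ |\phi|\le\pi,\ |t|\le\kappa(h+|\phi|)\}.
\]

\begin{lemma}\label{lem:res}
We have $\rho(S)<r$. There is $\kappa=\kappa(\gamma)\in(0,1/4]$ such that, for all $\lambda\in\Omega$, the matrices $\lambda I-S$ and $I-\lambda W$ have inverses of norm at most $\delta^{-C}$. In particular, $\rho(S)\rho(W)\le e^{-2\kappa h}\le1-c\delta$.
\end{lemma}
\begin{proof}
Write $\lambda=re^{t+\ii\phi}$. Let $\Omega'$ be the union of $\Omega$ and the annulus $|t|\le h$, with the points $1$ and $\xi$ removed. It is connected and contains $\Omega$, since $|\lambda-1|,|\lambda-\xi|\ge c\delta$ on $\Omega$. We first show that $A(\lambda)$ is invertible on $\Omega'$, with $\|A(\lambda)^{-1}\|\le\delta^{-C}$ on $\Omega$.

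\emph{The inner rows.} We have
\[
a_{-1}|\lambda|^{-1}+a_0+a_1|\lambda|=1+2\sqrt{a_1a_{-1}}\,(\cosh t-\cosh h).
\]
For the index $j$ provided by \eqref{eq:ass} and for $|t|\le1$, we also have $|a_{-1,j}\lambda^{-1}+a_{0,j}|\le a_{-1,j}|\lambda|^{-1}+a_{0,j}-c\phi^2$. Therefore the absolute sum of every row of $B(\lambda)$, except the first, is
\begin{equation}\label{eq:row}
\sum_j\Bigl|\sum_ia_{i,j}\lambda^i\Bigr|\le1+2\sqrt{a_1a_{-1}}\,(\cosh t-\cosh h)-c\phi^2 .
\end{equation}
For $\kappa$ small, this is less than $1$ on $\Omega'$ and at most $1-c(h^2+\phi^2)$ on $\Omega$.

\emph{Near $\lambda=1$.} Separate phase $0$ from the phases $1,2,\ldots$ and write
\[
B(\lambda)=\begin{bmatrix}\beta_0(\lambda)&\beta_1(\lambda)e_1^T\\ \beta_{-1}(\lambda)e_1&T(\lambda)\end{bmatrix}.
\]
Let $\omega=1+\gamma/2$ and $p_\pm=\sum_ia_{i,\pm1}$. In the weighted space with norm $\sup_i|x_i|\omega^{-i}$, the norm of $T(1)$ is at most $1+(1-\omega^{-1})(\omega p_+-p_-)\le1-c$. Hence, in a disc $|\lambda-1|\le\varrho$ with $\varrho=\varrho(\gamma)$, the operator $(I-T)^{-1}$ on this space and the functions
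\[
x(\lambda)=\beta_{-1}(I-T)^{-1}e_1,\qquad \Delta(\lambda)=1-\beta_0-\beta_1x_1(\lambda)
\]
are analytic and bounded by $C$. We have $x(1)=\one$ and $\Delta(1)=0$. Differentiating $(I-T)x=\beta_{-1}e_1$ gives $(I-T(1))x'(1)=\mu\one$. Thus $\Delta'(1)=-\mu_b+O(\delta)\ge\gamma/2$. By Cauchy's estimates we may decrease $\varrho$ so that $|\Delta(\lambda)|\ge\gamma|\lambda-1|/4$ in the disc.

At the points of $\Omega'$ in this disc, the Neumann series of $(I-T)^{-1}$ converges in the infinity norm too, by \eqref{eq:row}. So $\Delta\ne0$ is the Schur complement of $I-T$ in $I-B(\lambda)$, and $A(\lambda)$ is invertible in $\mathcal B$. On $\Omega$, block inversion with $\|(I-T)^{-1}\|\le C\delta^{-2}$ and $|\Delta|\ge c\delta$ gives the required bound.

\emph{Away from $\lambda=1$.} Choose $\kappa$ and $\delta_0$ small in terms of $\varrho$. At the points of $\Omega'$ outside the disc we then have $|\phi|\ge\varrho/2$. By \eqref{eq:ass}, the first row of $B(\lambda)$ has absolute sum at most $1+C(h+\kappa)-c\phi^2$. Together with \eqref{eq:row}, this gives $\|B(\lambda)\|\le1-c$. The claim on $A(\lambda)$ is proved.

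\emph{The factors.} On $\Omega'$, by \eqref{eq:fact}, $I-\lambda W$ is invertible if and only if $\lambda I-G$ is, and then
\[
(I-\lambda W)^{-1}=(\lambda I-G)A(\lambda)^{-1}U,\qquad(\lambda I-G)^{-1}=A(\lambda)^{-1}U(I-\lambda W).
\]
The right-hand sides are continuous on $\Omega'$. Hence the set where the factors are invertible is open and closed in $\Omega'$. It contains $r$ by Lemma~\ref{lem:prob}, so it is all of $\Omega'$. Since $\lambda I-G=(\lambda I-S)(I-\lambda^{-1}J)$, the spectra of $S$ and $G$ agree outside $\{0,1\}$, and
\begin{equation}\label{eq:resS}
(\lambda I-S)^{-1}=(I-\lambda^{-1}J)(\lambda I-G)^{-1}.
\end{equation}
The bounds on $\Omega$ follow.

\emph{The point $\lambda=1$.} If $\mu<0$, then $\rho(S)\le1<r$. If $\mu>0$, then $\Omega'$ contains all $\lambda\neq1$ with $r\le|\lambda|\le1$. It remains to exclude that $1$ is an isolated point of $\spec(S)$. For $f\in\ell^\infty$ and $\lambda\neq1$ near $1$, the vector $z=(\lambda I-G)^{-1}f$ solves $A(\lambda)z=U(I-\lambda W)f$. Block elimination in the weighted space gives
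\[
z=\frac{\chi(\lambda)}{\Delta(\lambda)}\begin{bmatrix}1\\x(\lambda)\end{bmatrix}+\widehat z(\lambda),
\]
with $\chi$ and $\widehat z$ analytic at $1$. Since $x(1)=\one$, the entries $z_i$ have at most simple poles at $1$, all with the same residue. By \eqref{eq:resS}, the entries of $(\lambda I-S)^{-1}f$ are $z_i-z_0/\lambda$, which are analytic at $1$. So the Riesz projection of $S$ at $1$ vanishes, and $1\notin\spec(S)$.
\end{proof}

Although the eigenvalue $1$ has been shifted away, the two spectra come within $O(\delta)$ of each other. They are also present at all larger distances from $1$, up to a constant.

\begin{lemma}\label{lem:curves}
There is $t_2=t_2(\gamma)\in(0,1)$ such that each circle $|\lambda-1|=t$ with $t_1:=2|\xi-1|\le t\le t_2$ meets both $\partial\spec(S)$ and $1/\partial\spec(W)$.
\end{lemma}
\begin{proof}
For $|y|=1$, consider the two roots on the Riemann sphere of $p_y(\lambda)=\lambda-\sum_{i,j}a_{i,j}\lambda^{i+1}y^j$. By \eqref{eq:row}, they never have modulus $r$. For $y=1$ they are $1$ and $\xi$. So they trace two continuous curves, one in $|\lambda|<r$ and one in $|\lambda|>r$. For $y=-1$ we have $p_y(1)=2(p_++p_-)\ge2\gamma$, and both roots are farther from $1$ than some $t_2(\gamma)\in(0,1)$. Thus each of our circles meets both curves.

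At such an intersection $\lambda$, the matrix $A(\lambda)$ annihilates $(y^i)_{i\ge0}$ except in the first entry. Multiplying this vector by slowly varying cut-off functions, supported far from $i=0$, shows that $A(\lambda)$ is not invertible. If $|\lambda|<r$, then $I-\lambda W$ is invertible, and \eqref{eq:fact} gives $\lambda\in\spec(S)$. If $|\lambda|>r$, then $\lambda I-G$ is invertible by Lemma~\ref{lem:res}, and $1/\lambda\in\spec(W)$. A circle that meets the disjoint closed sets $\spec(S)$ and $1/\spec(W)$ meets both their boundaries.
\end{proof}

\subsection{The cost of refinement}
Let $j_0=\lceil\log_2\log(1/\delta)\rceil$. Set $\alpha_j=\delta^{2^{-j}}$ for $1\le j\le j_0$ and $\alpha_j=1$ for $j>j_0$, and consider the scaled sign iteration
\begin{equation}\label{eq:sign}
\zeta_j=\frac{\alpha_j}2\bigl(\zeta_{j-1}+\zeta_{j-1}^{-1}\bigr),\qquad j=1,2,\ldots
\end{equation}

\begin{lemma}\label{lem:sign}
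The sequences generated by \eqref{eq:sign} from $X_0=(I-rW)(I+rW)^{-1}$ and $Y_0=(rI-S)(rI+S)^{-1}$ are well defined, and
\[
\|X_k-I\|+\|Y_k-I\|\le\delta^{-C}\exp(-c\,2^{k-j_0}),\qquad k\ge j_0 .
\]
\end{lemma}
\begin{proof}
Let $\zeta_0(\lambda)=(r-\lambda)/(r+\lambda)$. Since \eqref{eq:sign} preserves the right half-plane, all the $\zeta_j$ are analytic and nonzero for $|\lambda|<r$. Thus $Y_j=\zeta_j(S)$ and $X_j=\zeta_j(r^2W)$ are well defined.

The set $\Omega$ is invariant under $\lambda\mapsto r^2/\lambda$. By Lemmas~\ref{lem:prob} and~\ref{lem:res}, its inner boundary $t=-\kappa(h+|\phi|)$ encloses the spectra of $S$ and $r^2W$, and both resolvents are at most $\delta^{-C}$ on it. By Cauchy's integral formula, it is enough to bound $|\zeta_k-1|$ on this curve. There
\[
\zeta_0=\frac{\sinh|t|-\ii\sin\phi}{\cosh t+\cos\phi},
\]
and the denominator lies between $c$ and $C$. Hence $c\delta\le|\zeta_0|\le C$ and $|\arg\zeta_0|\le\theta:=\arctan(1/\kappa)$.

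The iteration preserves this sector, and in the sector
\[
\cos\theta\le\tfrac12|\zeta+\zeta^{-1}|\le\max(|\zeta|,|\zeta|^{-1}).
\]
By induction, with a suitable $K=K(\gamma)\ge1/\cos\theta$, we get $K^{-1}\delta^{2^{-j}}\le|\zeta_j|\le K\delta^{-2^{-j}}$ for $0\le j\le j_0$. Since $\delta^{-2^{-j_0}}\le e$, the value $\zeta_{j_0}$ lies in a compact subset of the open right half-plane that depends only on $\gamma$. So $|(\zeta_{j_0}-1)/(\zeta_{j_0}+1)|\le e^{-c}$, and each further step squares this quotient.
\end{proof}

\begin{theorem}\label{th:walk}
Assume \eqref{eq:ass}, $0<\delta\le\delta_0$ and $0<\varepsilon\le\delta^2$. Let $\widetilde G=G$, $\mathcal H=\mathcal B_0$ and
\[
k_*=\log_2\log(1/\delta)+\log_2\log(1/\varepsilon).
\]
\begin{enumerate}
\item Every scheme with $q(\Phi)\le\varepsilon$ has cost at least $k_*-7$.
\item There is a scheme of cost at most $k_*+C$ with $\Phi(0)=0$ and $q(\Phi)\le\varepsilon$. Its constants can be computed from $A_0,A_1,\widetilde G,J$ with $O(k_*)$ operations.
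\item To reach a reduction factor at most $\varepsilon$, SDA needs at least $\log_2(1/\delta)+\log_2\log(1/\varepsilon)-C$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\ell=\log(1/\delta)$ and $\ell'=\log(1/\varepsilon)\ge2\ell$.

1. Let $k$ be the cost and $N=2^k$. Apply Theorem~\ref{th:zol}, where $\mathcal E$ and $1/\mathcal F$ are the parts of $\partial\spec(S)$ and $1/\partial\spec(W)$ in $|\lambda-1|\le t_2$. We have $1-s\ge c\delta$ and $\log(t_2/t_1)\ge\ell/2$. By Lemmas~\ref{lem:width}, \ref{lem:newman} and~\ref{lem:curves}, $\varepsilon\ge c\delta(N+1)^{-2}\exp(-2\pi^2N/\ell)$. Hence
\[
\ell'/2\le C+2\log(N+1)+2\pi^2N/\ell .
\]
If $N\le\ell\ell'$, then $C+2\log(N+1)\le\ell'/4$ for $\delta_0$ small. So in every case $N\ge\ell\ell'/(8\pi^2)$, and $8\pi^2<2^7$.

2. For $H\in\mathcal B_0$, a direct computation gives
\[
X_0H+HY_0=2r(I+rW)^{-1}\mathcal L(H)(rI+S)^{-1}.
\]
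Moreover, if $Z=X_{j-1}H+HY_{j-1}$, then
\[
X_jH+HY_j=\frac{\alpha_j}2X_{j-1}^{-1}\bigl(X_{j-1}Z+ZY_{j-1}^{-1}\bigr).
\]
Define $D_0=-2r(I+rW)^{-1}U^{-1}R\,(rI+S)^{-1}$ and
\[
D_j=(X_{j-1}+D_{j-1})(Y_{j-1}^{-1}+D_{j-1})-X_{j-1}Y_{j-1}^{-1},\qquad\Lambda_j=\prod_{l=1}^j\frac{\alpha_l}2X_{l-1}^{-1}.
\]
The $X_l$ commute with each other. So for $R=R_H$ we find by induction that $\Lambda_jD_j=X_jH+HY_j+O(\|H\|^2)$. The scheme $\Phi=\frac12\Lambda_kD_k$ has cost $k+3$ and satisfies $q(\Phi)\le\frac12(\|X_k-I\|+\|Y_k-I\|)$. By Lemma~\ref{lem:sign}, this is at most $\varepsilon$ as soon as $2^{k-j_0}\ge C\ell'$.

3. Insert in \eqref{eq:sdalin} the rank-one matrices of the proof of Theorem~\ref{th:zol}, for spectral points of maximal modulus. This shows that $k$ steps have reduction factor at least $(\rho(S)\rho(W))^{2^k}$. By Lemma~\ref{lem:curves} with $t=t_1$, we have $\rho(S)\rho(W)\ge e^{-C\delta}$. Hence $2^k\ge c\ell'/\delta$.
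\end{proof}

\subsection{Starting without an approximation}
The number of steps $k_*+C$ is also enough to compute $G$ from the coefficients alone. Linearize the shifted equation by means of
\[
M_0=\begin{bmatrix}0&I\\-A_{-1}(I-J)&-A_0-A_1J\end{bmatrix},\qquad M_1=\begin{bmatrix}I&0\\0&A_1\end{bmatrix}.
\]
Apply \eqref{eq:sign} to $Z_0=(rM_1+M_0)^{-1}(rM_1-M_0)$, denote the blocks of the iterates by $Z_k^{(ij)}$, $i,j=1,2$, and set
\[
G_k=J+\bigl(I-Z_k^{(22)}\bigr)^{-1}Z_k^{(21)}.
\]
The only parameters are $r$ and $\delta$, which are read off the transition probabilities.

\begin{theorem}\label{th:cold}
Assume \eqref{eq:ass}, $0<\delta\le\delta_0$ and $0<\varepsilon\le\delta^2$. Then all the $Z_k$ are well defined. For $k\ge k_*+C$, the matrix $G_k$ is well defined and $\|G_k-G\|\le\varepsilon$.
\end{theorem}
\begin{proof}
Let
\[
\Theta=\sum_{j\ge0}S^jW^j=\frac1{2\pi\ii}\oint_{|\lambda|=r}(\lambda I-S)^{-1}(I-\lambda W)^{-1}d\lambda .
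\]
Then $\Theta=I+S\Theta W$, and $\|\Theta\|\le\delta^{-C}$ by Lemma~\ref{lem:res}. Since $S^j=G^j-JG^{j-1}$ for $j\ge1$, Lemma~\ref{lem:prob} gives
\[
\Theta=\Gamma_0U-J\Gamma_1U=(I-JV)\Gamma_0U,\qquad\hbox{whence}\quad\|\Theta^{-1}\|\le C .
\]

From $A_{-1}(I-J)=-US$, $A_0+A_1J=U-A_1S$ and $A_1=-UW$, one checks that $M_0\mathcal T=\mathcal T'\diag(S,I)$ and $M_1\mathcal T=\mathcal T'\diag(I,W)$, with the invertible matrices
\[
\mathcal T=\begin{bmatrix}I&0\\S&I\end{bmatrix}\begin{bmatrix}I&\Theta W\\0&I\end{bmatrix},\qquad
\mathcal T'=\begin{bmatrix}I&0\\A_1S&I\end{bmatrix}\begin{bmatrix}I&\Theta\\0&-U\end{bmatrix}.
\]
Therefore $Z_k=\mathcal T\diag(Y_k,-X_k)\mathcal T^{-1}$ for all $k$. By Lemma~\ref{lem:sign}, for $k\ge j_0$ this matrix is within $\delta^{-C}\exp(-c\,2^{k-j_0})$ of
\[
Z_\infty=\mathcal T\diag(I,-I)\mathcal T^{-1}=I-2\begin{bmatrix}\Theta W\\\Theta\end{bmatrix}\begin{bmatrix}-S&I\end{bmatrix}.
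\]
Here $I-Z_\infty^{(22)}=2\Theta$ and $Z_\infty^{(21)}=2\Theta S$. Since $\|\Theta^{-1}\|\le C$ and $\|S\|\le2$, the claim follows as soon as $2^{k-j_0}\ge C\log(1/\varepsilon)$.
\end{proof}

This computation stays in $\mathcal{EQT}$. Recall from \cite{bmmr} that a matrix of this algebra is the sum of a Toeplitz matrix with symbol in the Wiener class, a correction whose absolute row sums tend to zero, and a limit part $\one v^T$ with $v\in\ell^1$. Let $Z$ be a matrix, or a block matrix, over $\mathcal{EQT}$ with a bounded inverse. Its symbol is nonsingular on the unit circle, by the cut-off argument of Lemma~\ref{lem:curves}. By Wiener's theorem the inverse symbol defines a Toeplitz matrix $T$ over $\mathcal{EQT}$, and $I-TZ$ has zero Toeplitz part. The latter property is preserved under right multiplication by bounded matrices. Hence $Z^{-1}=T+(I-TZ)Z^{-1}$ has its blocks in $\mathcal{EQT}$.

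\section{Conclusions}\label{sec:con}
When a quadratic matrix equation is solved by products and inversions, an accurate initial approximation does not remove the dependence of the cost on the spectra. On the class \eqref{eq:class}, the algorithm of \cite{bm} has exactly the best worst-case reduction factor for its width, and its cost is optimal up to a constant factor. For the walks of Section~\ref{sec:qt}, its dependence on the drift can be lowered from $\log_2(1/\delta)$ to $\log_2\log(1/\delta)$, and for $\varepsilon\le\delta^2$ no scheme can lower it further.

These results count matrix operations in exact arithmetic. They do not restrict methods that work on individual entries, such as Schur-based Sylvester solvers. Nor do they measure the time of a quasi-Toeplitz operation, which depends on $\delta$. The three test walks of \cite{bm} satisfy \eqref{eq:ass} for suitable values of $\gamma$, but we have not estimated $\delta_0$ and $C$, so our theorems make no prediction for them. We have performed no numerical experiments, and the effect of rounding errors on \eqref{eq:sign} remains to be studied.

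\end{document}
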